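# A Simple Convergence Proof of Mirror Descent Ascent Methods for Nonsmooth Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the three convergence theorems of Huang, Wu and Huang for mirror descent ascent (MDA), its stochastic version (SMDA) and its variance-reduced version (VR-SMDA) on nonsmooth nonconvex-strongly-concave minimax problems. The usual proofs estimate how well the dual iterate tracks a moving maximizer. We remove this step by placing the squared distance to the dual iterate *inside* the inner maximization. The resulting Lyapunov function decreases because an average of two values of a function is at most its supremum. One pathwise inequality covers all three algorithms, and it yields the original bounds with smaller constants and fewer stepsize conditions.

## 1 Introduction

Robust training, fair classification and other learning tasks lead to minimax problems with nonsmooth regularizers. We consider

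$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ F(x,y)=f(x,y)+g(x)-h(y),\tag{1}$$

where $\mathcal X\subseteq\mathbb R^d$ and $\mathcal Y\subseteq\mathbb R^p$ are closed and convex, $f$ is smooth and strongly concave in $y$, and $g,h$ are convex. Write $\Phi(x)=\max_{y\in\mathcal Y}\{f(x,y)-h(y)\}$, and let $y^*(x)$ be the maximizer.

Huang, Wu and Huang [1] proved convergence rates for three mirror descent ascent methods for (1). Their Lyapunov function is $\max_zF(x_t,z)+\|y_t-y^*(x_t)\|^2$. Since the target $y^*(x_t)$ moves, they need Lipschitz bounds for $y^*$ and $\nabla\Phi$, a recursion for the tracking error, and an argument that absorbs the drift of the target into the primal descent. We use instead

$$\Omega_t=\sup_{z\in\mathcal Y}W_t(z),\qquad W_t(z)=F(x_t,z)+c\|y_t-z\|^2,\tag{2}$$

with a small constant $c>0$. Now $z$ stays fixed during an iteration, so there is no drift. With exact gradients, adding the inequalities for the two updates gives

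$$W_{t+1}(z)\le(1-\theta)W_t(z)+\theta W_t\big(y^*(x_t)\big)-\tfrac{\gamma\rho}{2}\|\mathcal G_t\|^2\qquad\text{for all }z\in\mathcal Y,$$

where $\theta\in(0,1)$ and $\mathcal G_t$ is the gradient mapping. The first two terms on the right add up to at most $\Omega_t$, so $\Omega_t$ decreases. This paper makes three contributions.

1) We prove Theorems 1–3 of [1] from two one-step inequalities and the function (2). The proof never compares $y^*(x_{t+1})$ with $y^*(x_t)$, and it uses no subgradients.

2) We treat the three methods by a single Lyapunov computation, valid for arbitrary gradient estimates. Randomness enters only after telescoping.

3) We replace the three restrictions on the primal stepsize in [1] (five for VR-SMDA) by one weaker restriction.

Table 1: Ingredients of convergence proofs in the nonconvex-strongly-concave setting. GDA stands for gradient descent ascent.

| Reference | Methods covered | Lipschitz bounds for $y^*$ and $\nabla\Phi$ | Tracking recursion |
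|---|---|---|---|
| [3] | Euclidean alternating proximal GDA, deterministic and stochastic | Used | Used |
| [6] | Euclidean alternating GDA, deterministic, $g=0$ | Used | Used |
| [1] | MDA, SMDA, VR-SMDA | Used | Used |
| This paper | MDA, SMDA, VR-SMDA | Not used | Not used |

## 2 Related Works

We first describe the closest proofs, and then the standard tools that we borrow.

### 2.1 Minimax Optimization Methods

Lin et al. [2] analyzed two-timescale GDA through a recursion for $\|y_t-y^*(x_t)\|^2$. Proximal versions were studied by Boţ and Böhm [3], Chen et al. [4], and Cohen and Teboulle [5]. More recently, Tapia-Riera et al. [6] gave a simplified proof for deterministic alternating GDA, with a better stepsize constant than ours in that setting. Their proof keeps the tracking recursion and does not cover mirror steps or stochastic gradients. Yang et al. [7] use a function gap in place of the distance for smooth unconstrained problems, and still rely on the smoothness of $\Phi$.

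The function (2) has several precedents. Proving an inequality for every comparison point and then taking a supremum is standard for convex-concave problems [8]. For merely concave inner problems, [2, 3] freeze a comparison point over blocks of iterations. Davis and Drusvyatskiy [9] use the Moreau envelope in the minimization variable as a Lyapunov function, and (2) can be viewed as an envelope in the maximization variable with the sign of the quadratic reversed. We are not aware of an earlier use of (2).

### 2.2 Mirror Descent Methods

The Bregman gradient mapping is taken from Ghadimi et al. [10]. Our Lemma 2 adapts the descent inequality of PAGE [11], which retains both the exact gradient and the step length; a proximal form appears in [12]. Lemma 3 is the classical three-point argument [13] with a gradient error (compare Lemma 3.4 of [3]). Lemma 5 is the SARAH/SPIDER variance bound [14, 15], also used in [1]. We prove all of these below.

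## 3 Preliminaries

### 3.1 Notations

All norms are Euclidean. We write $\tilde F=\Phi+g$, $y_t^*=y^*(x_t)$ and $\Delta_1=\|y_1-y_1^*\|$. For a batch $\mathcal B$ of fresh independent samples, $\nabla f_{\mathcal B}$ is the average of $\nabla f(\cdot\,;\xi)$ over $\xi\in\mathcal B$.

### 3.2 Standard Facts on Mirror Descent

For a differentiable $\rho$-strongly convex function $\psi$, let $D_\psi(x,x')=\psi(x)-\psi(x')-\langle\nabla\psi(x'),x-x'\rangle$. This is $\rho$-strongly convex in $x$ and at least $\frac\rho2\|x-x'\|^2$.

If $\bar u$ minimizes an $m$-strongly convex function $M$ over a convex set, then every $u$ in that set satisfies

$$M(\bar u)\le M(u)-\tfrac m2\|u-\bar u\|^2.\tag{3}$$

To see this, apply strong convexity to the right side of $M(\bar u)\le M(\bar u+\tau(u-\bar u))$, divide by $\tau$, and let $\tau\downarrow0$.

### 3.3 Assumptions

We work throughout under the assumptions of [1], except that compact sublevel sets are not required.

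**Assumption 1.** *The gradient $\nabla f$ is $L_f$-Lipschitz on $\mathcal X\times\mathcal Y$. For VR-SMDA, so is every $\nabla f(\cdot\,;\xi)$.*

In particular, for $u,u'\in\mathcal X\times\mathcal Y$,

$$|f(u')-f(u)-\langle\nabla f(u),u'-u\rangle|\le\tfrac{L_f}2\|u'-u\|^2.\tag{4}$$

**Assumption 2.** *We have $\mathbb E\nabla f(x,y;\xi)=\nabla f(x,y)$ and $\mathbb E\|\nabla f(x,y;\xi)-\nabla f(x,y)\|^2\le\sigma^2$.*

**Assumption 3.** *Each $f(x,\cdot)$ is $\mu$-strongly concave. We put $\kappa=L_f/\mu\ge1$.*

**Assumption 4.** *Both $g$ and $h$ are convex.*

**Assumption 5.** *The value $F^*=\inf_{\mathcal X}\tilde F$ is finite.*

As in [1], the strongly convex and strongly concave subproblems are understood to attain their optima. Lower semicontinuity of $g$ and $h$ suffices for this.

## 4 Mirror Descent Ascent Methods

We recall the methods in the setting of Theorems 1–3 of [1]. The stepsizes $\gamma,\lambda>0$ and $\eta\in(0,1]$ are constant, and the dual mirror function is $\frac12\|y\|^2$. The primal mirror functions $\psi_t$ are $\rho$-strongly convex and may depend on all samples drawn so far. Starting from $(x_1,y_1)\in\mathcal X\times\mathcal Y$, each method forms an estimate $(v_t,w_t)$ of $\nabla f(x_t,y_t)$ and sets

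$$x_{t+1}=\arg\min_{x\in\mathcal X}\Big\{\langle v_t,x\rangle+\tfrac1\gamma D_{\psi_t}(x,x_t)+g(x)\Big\},\tag{5}$$

$$\tilde y_{t+1}=\arg\max_{y\in\mathcal Y}\Big\{\langle w_t,y\rangle-\tfrac1{2\lambda}\|y-y_t\|^2-h(y)\Big\},\qquad y_{t+1}=(1-\eta)y_t+\eta\tilde y_{t+1}.\tag{6}$$

### 4.1 MDA and SMDA Algorithms

MDA takes $(v_t,w_t)=\nabla f(x_t,y_t)$. SMDA takes $(v_t,w_t)=\nabla f_{\mathcal B_t}(x_t,y_t)$ with $|\mathcal B_t|=b$.

### 4.2 VR-SMDA Algorithm

VR-SMDA uses the SMDA estimate when $t=1$ or $q$ divides $t$. At all other times it draws a batch $\mathcal I_t$ of size $b_1$ and takes

$$(v_t,w_t)=(v_{t-1},w_{t-1})+\nabla f_{\mathcal I_t}(x_t,y_t)-\nabla f_{\mathcal I_t}(x_{t-1},y_{t-1}).\tag{7}$$

The pseudocode in [1] leaves the first estimate undefined. Starting with a batch of size $b$ is the convention needed by the analysis there.

## 5 Convergence Analysis

This section states the results, and Appendix A contains the complete proofs. Stationarity is measured, as in [1], by

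$$\mathcal G_t=\frac{x_t-x_{t+1}^+}{\gamma},\qquad x_{t+1}^+=\arg\min_{x\in\mathcal X}\Big\{\langle\nabla\Phi(x_t),x\rangle+\tfrac1\gamma D_{\psi_t}(x,x_t)+g(x)\Big\}.$$

Our stepsize conditions are

$$\lambda\le\frac1{2L_f},\qquad\gamma\le\frac{\rho\eta\lambda}{6\kappa^2}.\tag{8}$$

The constant in (2) is $c=\gamma L_f^2/(\rho\eta\lambda\mu)$, so the second condition says exactly that $c\le\mu/6$. To state the bounds of [1], we also put

$$L=L_f(1+\kappa),\qquad B_T=\frac{4\sqrt{2(\tilde F(x_1)-F^*)}+4\sqrt2\,\Delta_1}{\sqrt{3T\gamma\rho}}.$$

### 5.1 Convergence Analysis of the SMDA and MDA Algorithms

**Theorem 1.** *Under (8), SMDA satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E\|\mathcal G_t\|^2\le\frac{2(\tilde F(x_1)-F^*)+4c\Delta_1^2}{T\gamma\rho}+\frac{4\kappa^2\sigma^2}{\rho^2b}.\tag{9}$$

*MDA satisfies the same bound with $\sigma=0$.*

**Corollary 1** (Theorems 1 and 2 of [1]). *Let $\lambda\le\frac1{6L_f}$ and $\gamma\le\min\big(\frac{3\rho}{4L},\frac{9\eta\rho\mu\lambda}{800\kappa^2},\frac{2\eta\mu\rho\lambda}{25L_f^2}\big)$. Then MDA satisfies $\frac1T\sum_{t=1}^T\|\mathcal G_t\|\le B_T$, and SMDA satisfies*

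$$\frac1T\sum_{t=1}^T\mathbb E\|\mathcal G_t\|\le B_T+\frac{10\sigma}{\sqrt{3b\rho}}+\frac{20\sigma\sqrt{\eta\lambda}}{3\sqrt{\gamma\rho\mu b}}.$$

**Remark 1.** The proof shows that the middle term can be deleted. With the problem and stepsizes fixed, taking $T$ and $b$ of order $\epsilon^{-2}$ gives an $\epsilon$-stationary point. The cost is $O(\epsilon^{-2})$ gradients for MDA and $O(\epsilon^{-4})$ stochastic gradients for SMDA.

### 5.2 Convergence Analysis of the VR-SMDA Algorithm

**Theorem 2.** *Assume (8), $b_1=q$ and $\lambda\le\frac{\mu}{4\eta^2L_f^2}$. Then VR-SMDA satisfies (9).*

**Corollary 2** (Theorem 3 of [1]). *Let $b_1=q$, $\lambda\le\min\big(\frac1{6L_f},\frac{9\mu}{100\eta^2L_f^2}\big)$ and $\gamma\le\min\big(\frac{3\rho}{4L},\frac{\eta\mu\lambda\rho}{38L_f^2},\frac{3\rho}{19L_f^2\eta},\frac{\rho\eta}8,\frac{9\rho\eta\mu\lambda}{400\kappa^2}\big)$. Then VR-SMDA satisfies*

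$$\frac1T\sum_{t=1}^T\mathbb E\|\mathcal G_t\|\le B_T+\frac{2\sqrt2\,\sigma}{L_f\sqrt{\gamma\rho\eta b}}.$$

**Remark 2.** Taking $T$ and $b$ of order $\epsilon^{-2}$ and $q$ of order $\epsilon^{-1}$ gives a cost of $O(\epsilon^{-3})$. The remarks in [1] obtain particular powers of $\kappa$ by substituting into these bounds a value of $\rho$ that grows with $L_f$. Such substitutions also change the metric: multiplying $\psi_t$ and $\gamma$ by $r$ preserves the iterates and divides $\mathcal G_t$ by $r$. We therefore keep $\rho$ explicit.

## 6 Conclusions

Moving the squared dual distance inside the maximization removes the tracking argument from the analysis of mirror descent ascent. What remains is one inequality for each update and a supremum. Together with the standard variance bounds, these prove all three theorems of [1].

## A Supplementary Materials

Applying (3) to $-F(x,\cdot)$ bounds the dual gap from below:

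$$\delta(x,z):=\tilde F(x)-F(x,z)\ge\tfrac\mu2\|z-y^*(x)\|^2\qquad(z\in\mathcal Y).\tag{10}$$

The first lemma is Danskin's formula. Its only role is to identify the vector $\nabla\Phi(x_t)$ in the definition of $\mathcal G_t$.

**Lemma 1.** *We have $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$.*

*Proof.* Let $x,x+s\in\mathcal X$ and $y^*=y^*(x)$. By (4), (10) and Assumption 1, every $z\in\mathcal Y$ satisfies

$$f(x+s,z)-h(z)-\Phi(x)-\langle\nabla_xf(x,y^*),s\rangle\le-\tfrac\mu2\|z-y^*\|^2+L_f\|z-y^*\|\|s\|+\tfrac{L_f}2\|s\|^2\le\tfrac L2\|s\|^2.$$

At $z=y^*$, the left side is at least $-\frac{L_f}2\|s\|^2$. Its maximum over $z$ is therefore $O(\|s\|^2)$. $\square$

### A.1 Convergence Analysis of the SMDA and MDA Algorithms

Lemmas 2–4 assume (8) and hold for arbitrary vectors $v_t,w_t$. Put

$$a=\gamma/\rho,\qquad\theta=\eta\lambda\mu,\qquad e_t=(e_t^x,e_t^y)=(v_t,w_t)-\nabla f(x_t,y_t).$$

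The definition of $c$ and the conditions (8) give

$$aL_f^2=c\theta,\qquad c\le\mu/6,\qquad\theta\le1/2,\qquad a\kappa^2L_f\le1/12.\tag{11}$$

**Lemma 2** (Descent step). *For every $z\in\mathcal Y$,*

$$F(x_{t+1},z)\le F(x_t,z)+c\theta\|y_t-y_t^*\|^2+\frac{2c\theta}\mu\delta(x_t,z)-\frac{\gamma\rho}2\|\mathcal G_t\|^2+a\|e_t^x\|^2-\frac{\|x_{t+1}-x_t\|^2}{8a}.$$

*Proof.* Let $s=x_{t+1}-x_t$, $r=v_t-\nabla\Phi(x_t)$, and

$$M(x)=\langle\nabla\Phi(x_t),x-x_t\rangle+\tfrac1\gamma D_{\psi_t}(x,x_t)+g(x)-g(x_t).$$

This function is $\frac1a$-strongly convex, vanishes at $x_t$, and is minimized over $\mathcal X$ at $x_{t+1}^+$. Hence (3) gives $M(x_{t+1}^+)\le-\frac{\gamma\rho}2\|\mathcal G_t\|^2$. By (5), $x_{t+1}$ minimizes $M+\langle r,\cdot\rangle$, so (3) and Young's inequality give

$$M(x_{t+1})\le M(x_{t+1}^+)+\langle r,x_{t+1}^+-x_{t+1}\rangle-\tfrac1{2a}\|x_{t+1}^+-x_{t+1}\|^2\le-\tfrac{\gamma\rho}2\|\mathcal G_t\|^2+\tfrac a2\|r\|^2.$$

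Next apply (4) to $f(\cdot,z)$, and use Lemma 1 and $D_{\psi_t}(x_{t+1},x_t)\ge\frac\rho2\|s\|^2$:

$$\begin{aligned}F(x_{t+1},z)-F(x_t,z)&\le M(x_{t+1})+L_f\|z-y_t^*\|\|s\|+\big(\tfrac{L_f}2-\tfrac1{2a}\big)\|s\|^2\\&\le M(x_{t+1})+c\theta\|z-y_t^*\|^2-\tfrac1{8a}\|s\|^2.\end{aligned}$$

The second line uses $L_f\|z-y_t^*\|\|s\|\le aL_f^2\|z-y_t^*\|^2+\frac1{4a}\|s\|^2$ and (11). Finally, $\|r\|\le\|e_t^x\|+L_f\|y_t-y_t^*\|$ gives $\frac a2\|r\|^2\le a\|e_t^x\|^2+c\theta\|y_t-y_t^*\|^2$, and (10) gives $\|z-y_t^*\|^2\le\frac2\mu\delta(x_t,z)$. $\square$

**Lemma 3** (Ascent step). *For every $z\in\mathcal Y$,*

$$\|y_{t+1}-z\|^2\le(1-\theta)\|y_t-z\|^2+\frac{4\theta}\mu\delta(x_t,z)+\frac{2\theta}{\mu^2}\|e_t^y\|^2-\frac{\|y_{t+1}-y_t\|^2}{2\eta}.$$

*Proof.* Write $\tilde y=\tilde y_{t+1}$ and $\delta=\delta(x_t,\cdot)$. Apply (3) to the subproblem in (6). Then use (4) between $y_t$ and $\tilde y$, and strong concavity between $y_t$ and $z$:

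$$\begin{aligned}\frac{\|\tilde y-z\|^2-\|y_t-z\|^2+\|\tilde y-y_t\|^2}{2\lambda}&\le\langle w_t,\tilde y-z\rangle+h(z)-h(\tilde y)\\&\le\delta(z)-\delta(\tilde y)+\tfrac{L_f}2\|\tilde y-y_t\|^2-\tfrac\mu2\|y_t-z\|^2+\langle e_t^y,\tilde y-z\rangle.\end{aligned}$$

Young's inequality and (10) give

$$\langle e_t^y,\tilde y-y_t^*\rangle+\langle e_t^y,y_t^*-z\rangle\le\tfrac1\mu\|e_t^y\|^2+\delta(\tilde y)+\delta(z).$$

Since $\lambda L_f\le\frac12$, it follows that

$$\|\tilde y-z\|^2\le(1-\lambda\mu)\|y_t-z\|^2+4\lambda\delta(z)+\tfrac{2\lambda}\mu\|e_t^y\|^2-\tfrac12\|\tilde y-y_t\|^2.$$

Insert this into $\|y_{t+1}-z\|^2\le(1-\eta)\|y_t-z\|^2+\eta\|\tilde y-z\|^2$, and use $y_{t+1}-y_t=\eta(\tilde y-y_t)$. $\square$

**Lemma 4** (Pathwise bound). *For every $T\ge1$,*

$$\frac{\gamma\rho}2\sum_{t=1}^T\|\mathcal G_t\|^2\le\tilde F(x_1)-F^*+2c\Delta_1^2+\sum_{t=1}^TR_t,\tag{12}$$

*where $R_t=2a\kappa^2\|e_t\|^2-\frac1{8a}\|x_{t+1}-x_t\|^2-\frac c{2\eta}\|y_{t+1}-y_t\|^2$.*

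*Proof.* Add Lemma 2 to $c$ times Lemma 3. The gap $\delta(x_t,z)\ge0$ has coefficient $6c\theta/\mu\le\theta$. The squared errors have coefficients $a\le2a\kappa^2$ and $2c\theta/\mu^2=2a\kappa^2$. With $W_t$ as in (2), we obtain

$$\begin{aligned}W_{t+1}(z)+\tfrac{\gamma\rho}2\|\mathcal G_t\|^2-R_t&\le F(x_t,z)+\theta\delta(x_t,z)+c(1-\theta)\|y_t-z\|^2+c\theta\|y_t-y_t^*\|^2\\&=(1-\theta)W_t(z)+\theta W_t(y_t^*)\\&\le\Omega_t.\end{aligned}$$

Take the supremum over $z$ and sum over $t$. At the last index, $\Omega_{T+1}\ge\tilde F(x_{T+1})\ge F^*$. At the first, (10) and $2c\le\mu/2$ give

$$\Omega_1\le\sup_z\Big\{\tilde F(x_1)-\tfrac\mu2\|z-y_1^*\|^2+2c\|z-y_1^*\|^2+2c\Delta_1^2\Big\}\le\tilde F(x_1)+2c\Delta_1^2.\qquad\square$$

*Proof of Theorem 1.* For SMDA, Assumption 2 gives $\mathbb E\|e_t\|^2\le\sigma^2/b$, so $\mathbb ER_t\le2a\kappa^2\sigma^2/b$. Taking expectations in (12) and dividing by $T\gamma\rho/2$ gives (9). For MDA, $e_t=0$ and hence $R_t\le0$. $\square$

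### A.2 Convergence Analysis of the VR-SMDA Algorithm

Let $S_t=\|x_{t+1}-x_t\|^2+\|y_{t+1}-y_t\|^2$.

**Lemma 5.** *If $b_1=q$, then $\sum_{t=1}^T\mathbb E\|e_t\|^2\le T\sigma^2/b+L_f^2\sum_{t=1}^{T-1}\mathbb ES_t$.*

*Proof.* When a batch of size $b$ is used, $\mathbb E\|e_t\|^2\le\sigma^2/b$. At other times, condition on the past. By (7), $e_t-e_{t-1}$ is the average of $q$ independent centered copies of $\nabla f(x_t,y_t;\xi)-\nabla f(x_{t-1},y_{t-1};\xi)$. By Assumption 1, each has variance at most $L_f^2S_{t-1}$. Therefore

$$\mathbb E\|e_t\|^2\le\mathbb E\|e_{t-1}\|^2+\frac{L_f^2}q\,\mathbb ES_{t-1}.$$

Unroll this to the most recent batch of size $b$ and sum over $t$. Each $\mathbb ES_j$ occurs at most $q$ times. $\square$

*Proof of Theorem 2.* All the expectations are finite, by induction on $t$: Lemma 5 bounds $\mathbb E\|e_t\|^2$ by the earlier steps, and (12) then bounds $\mathbb ES_t$.

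By (11), we have $2a\kappa^2L_f^2\le\frac1{8a}$. The additional condition on $\lambda$ gives $2a\kappa^2L_f^2=2c\eta\lambda L_f^2/\mu\le\frac c{2\eta}$. Hence

$$R_t\le2a\kappa^2\big(\|e_t\|^2-L_f^2S_t\big).$$

Lemma 5 now yields $\sum_{t=1}^T\mathbb ER_t\le2a\kappa^2T\sigma^2/b$, and (12) gives (9) as before. $\square$

### A.3 Recovering the Original Bounds

*Proof of Corollaries 1 and 2.* In each corollary, the two restrictions on $\gamma$ that contain $\lambda$ imply

$$c\le\frac2{25}\qquad\text{and}\qquad c\le\frac{9\mu^2}{400}.$$

Multiplying them gives $c^2\le\mu^2/36$, so (8) holds. The additional condition on $\lambda$ in Theorem 2 holds in Corollary 2 because $\frac9{100}<\frac14$. Thus (9) applies in both cases.

The last term of (9) equals $4c\,\eta\lambda\sigma^2/(\gamma\rho\mu b)$, and $4c\le1$. Jensen's inequality and subadditivity of the square root give

$$\frac1T\sum_{t=1}^T\mathbb E\|\mathcal G_t\|\le\frac{\sqrt{2(\tilde F(x_1)-F^*)}+\Delta_1}{\sqrt{T\gamma\rho}}+\frac{\sigma\sqrt{\eta\lambda}}{\sqrt{\gamma\rho\mu b}}.$$

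The first term is at most $B_T$, which proves Corollary 1 (with $\sigma=0$ for MDA). In Corollary 2 we also have $\eta\lambda/\mu\le1/(\eta L_f^2)$, so the second term is at most $\sigma/(L_f\sqrt{\gamma\rho\eta b})$. $\square$
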